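# Computable universal learning has four rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bousquet et al. (STOC 2021) proved that the best learning curve of every nontrivial hypothesis class is exponential, linear or arbitrarily slow. Their learners are abstract functions. We determine the possible rates when a learner is an arbitrary program, charged with an error whenever it does not answer. There are exactly four. In the new case, error $O(\psi(n)/n)$ is achievable for every computable, nondecreasing, unbounded $\psi$, but error $O(1/n)$ is not. This is the optimal rate for learning an unknown computable classifier, and it also occurs for an enumerable class that abstract learners learn exponentially fast. We show that programs achieve the exponential rate exactly when they can learn the class online. We also characterize the classes on which programs achieve any rate, and give one program that learns all of them almost linearly. The same four rates appear if programs must halt on all sufficiently large samples from each target.

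## 1 Introduction

A learning curve records how the error of a learner falls as its sample grows. Bousquet et al. (2021) asked which curves can be optimal for a class of hypotheses when the constants may depend on the data distribution. Their answer is a trichotomy: the optimal rate is $e^{-n}$, or $1/n$, or arbitrarily slow. The first case holds exactly when the class is *universally online learnable*, that is, when some strategy makes finitely many mistakes on every realizable sequence.

Kalociński and Steifer (2025) examined the online part of this theory for learners that are programs. They found learnable classes that no program learns. They also found that programs which may run forever on some inputs learn more than programs which always halt. Their second finding is our starting point. We admit every program as a learner and ask which learning curves can be optimal.

The trichotomy then fails, and it fails on a basic problem. Suppose we know only that the labels come from some computable function. An abstract learner achieves an exponential rate by trying the total programs one after another. A program can run many candidates in parallel and come within any computably growing factor of $1/n$. We prove that no program reaches $1/n$.

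In inductive inference, prediction by programs that may diverge goes back to Podnieks (1974). No such program predicts every computable sequence with finitely many failures. On the other hand, Harrington showed that one machine can, for every computable function, eventually output only programs that are correct at all but finitely many points (see Case and Smith, 1983, for both results). Our lower bound locates the corresponding threshold for random examples.

The closest statistical work is that of Soloveichik (2008). His learner for all computable classifiers chooses its own sample size, and he shows that this size cannot be bounded independently of the distribution. Nakkiran (2021) uses universal search to match the rates of learners with a fixed time bound. Agarwal et al. (2020), Sterkenburg (2022) and Delle Rose et al. (2023) study computable PAC learning, where learners always halt and the bounds are uniform over distributions. As in that literature, our domain is $\mathbb N$.

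## 2 Main results

Theorem 1 lists the four rates. Its main ingredient is Theorem 2, which shows that the new rate occurs. Theorems 3 and 4 show that there are no further cases, and characterize the fastest and the slowest one. All proofs are in Section 4.

### 2.1 Setting

A *hypothesis* is a function $\mathbb N\to\{0,1\}$. The *closure* $\overline{\mathcal H}$ of a class $\mathcal H$ consists of the hypotheses that agree with some member of $\mathcal H$ on each finite set. A class is $RER$ (recursively enumerably representable) if its members are exactly the functions computed by some computably enumerable (c.e.) set of programs.

A sample, or a distribution on $\mathbb N\times\{0,1\}$, is *labeled by* a partial function $g$ if $g(x)=y$ for every pair $(x,y)$ in its support. A distribution $P$ is *realizable* if $\inf_{h\in\mathcal H}P(h(x)\ne y)=0$. Equivalently, it is labeled by a member of $\overline{\mathcal H}$ (Lemma 1).

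A *program* receives a finite sample $S$ and a point $x$, and either outputs a bit or runs forever. It may toss fair coins. The programs that we construct are deterministic.

**Definition 1 (error).** For $S\sim P^n$ and an independent $(x,y)\sim P$, let
$$\operatorname{err}_n(L,P)=\Pr[\,L(S,x)\text{ does not halt with output }y\,].$$
The program $L$ *learns $\mathcal H$ with error $O(R(n))$* if $\operatorname{err}_n(L,P)=O(R(n))$ for every realizable $P$, with constants depending on $P$. Error $o(1/n)$ and error $e^{-\Omega(n)}$ are defined in the same way.

An *order* is a nondecreasing unbounded function from $\mathbb N$ to the positive integers.

**Example 1.** Let $\psi$ be a computable order, and let $\varphi_1,\varphi_2,\dots$ enumerate the partial computable $\{0,1\}$-valued functions. Given $x$ and a sample of size $n$, run $\varphi_1,\dots,\varphi_{\psi(n)}$ in parallel on all $n+1$ points. Follow the first one that halts on all of them and agrees with the sample.

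Suppose the target is a total $\varphi_i$ and $\psi(n)\ge i$. Then this procedure halts. By symmetry, each candidate is correct on the sample but not on the test point with probability at most $1/(n+1)$. So the error is at most $\psi(n)/(n+1)$. This is the usual combination of dovetailing with Occam's razor (Blumer et al., 1987).

**Example 2.** Let $A$ be an uncomputable c.e. set, and let $A_s$ consist of the first $s$ elements enumerated into it. The indicators of the sets $A_s$ form an $RER$ class, whose closure adds only the indicator of $A$. A program can find the least $s$ such that $A_s$ contains all positive examples, and predict according to $A_s$. It errs only if the test point is positive and is enumerated after every positive example. This has probability at most $1/(n+1)$.

### 2.2 The four rates

**Theorem 1.** *Every nonempty class $\mathcal H$ satisfies exactly one of the following.*

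1. *(Exponential.) Some program learns $\mathcal H$ with error $e^{-\Omega(n)}$.*
2. *(Linear.) Some program learns $\mathcal H$ with error $O(1/n)$, and none with error $o(1/n)$.*
3. *(Almost linear.) For every computable order $\psi$, some program learns $\mathcal H$ with error $O(\psi(n)/n)$. No program learns it with error $O(1/n)$.*
4. *(Arbitrarily slow.) For every positive $R(n)\to0$, no program learns $\mathcal H$ with error $O(R(n))$.*

*Each case occurs for a universally online learnable $RER$ class.*

The four example classes all have exponential rates for abstract learners, so the differences between them are due entirely to computability. If $|\mathcal H|\geq3$, no learner is faster than exponential (Bousquet et al., 2021).

Our example for the third case satisfies a sharper statement.

**Theorem 2.** *There is an $RER$ class $\mathcal H^*$ whose closure contains only computable functions, such that the following are equivalent for every nondecreasing $\psi:\mathbb N\to[1,\infty)$.*

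1. *Some program learns $\mathcal H^*$ with error $O(\psi(n)/n)$.*
2. *Some program has error $O(\psi(n)/n)$ on every distribution labeled by a computable hypothesis.*
3. *The function $\psi$ is bounded below by a computable order.*

Take $\psi=1$. Then for every program $L$ there is a distribution $P$, labeled by a computable function, with
$$\limsup_{n\to\infty} n\operatorname{err}_n(L,P)=\infty .$$

### 2.3 Exponential rates and online learning

An infinite sequence of examples is *realizable* if each finite prefix is labeled by a member of $\mathcal H$.

**Definition 2.** A deterministic program $M$ *learns $\mathcal H$ online* if, on every realizable sequence $(x_t,y_t)_{t\ge1}$, the computation $M((x_i,y_i)_{i<t},x_t)$ halts with output $y_t$ for all but finitely many $t$.

This is Definition 1 of Kalociński and Steifer (2025), with an unanswered round counted as a mistake. Their proofs additionally take the learner to answer on every realizable sample, which we do not assume.

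**Theorem 3.** *The following are equivalent for every class $\mathcal H$.*

1. *Some program learns $\mathcal H$ with error $o(1/n)$.*
2. *Some program learns $\mathcal H$ online.*
3. *Some program learns $\mathcal H$ with error $e^{-\Omega(n)}$.*

*When they hold, every member of $\overline{\mathcal H}$ is computable.*

### 2.4 One program for all learnable classes

**Definition 3.** For $k\geq1$, a *$k$-list* is a c.e. set $\Lambda$ of pairs $(\mathbf x,\mathbf v)$, where $\mathbf x=(x_1<\dots<x_k)$ and $\mathbf v\in\{0,1\}^k$, in which no $\mathbf x$ appears with all $2^k$ labelings. A hypothesis $g$ is *narrow* if, for some $k$, some $k$-list contains $(\mathbf x,g(\mathbf x))$ for every $\mathbf x$.

In the theory of bounded queries, such sets are called $(2^k-1,k)$-verbose (Beigel, Kummer and Stephan, 1995). Computable sets are narrow with $k=1$, and c.e. sets are narrow with $k=2$. The effective VC dimension of Delle Rose et al. (2023) asks for more, namely that a missing labeling can be computed.

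**Theorem 4.** *For every computable order $\psi$ there is a program $U_\psi$ such that the following are equivalent for every class $\mathcal H$.*

1. *Some program learns $\mathcal H$ with error $O(R(n))$, for some positive $R(n)\to0$.*
2. *Every member of $\overline{\mathcal H}$ is narrow.*
3. *$U_\psi$ learns $\mathcal H$ with error $O(\psi(n)/n)$.*

The program $U_\psi$ knows nothing about the class. Whenever some program learns a class at any rate, however slow, $U_\psi$ learns it almost linearly.

### 2.5 The halting convention

Say that a program *halts eventually* on $\mathcal H$ if, for every $g\in\overline{\mathcal H}$, there is an $n_0$ such that it halts almost surely on every input $(S,x)$ with $S$ labeled by $g$ and $|S|\ge n_0$.

**Proposition 1.** *Theorem 1 remains true if only programs that halt eventually on $\mathcal H$ are admitted.*

## 3 Discussion

The fourth rate is the cost of using one program for many targets. Each member of $\overline{\mathcal H^*}$ is predicted perfectly by its own program. Any one program for all of them has learning curves that exceed $1/n$ by an unbounded factor. That factor can be kept below any given computable order, but no program achieves all of these rates at once, since it would then have error $O(\psi(n)/n)$ along the sequences constructed in Section 4.2 for every computable order $\psi$ only at the price of a different learner for each $\psi$; Theorem 2 makes the precise statement for each fixed $\psi$.

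Some freedom to diverge is essential to Example 1. A deterministic program that halts on all inputs achieves no rate at all on the computable classifiers (see the end of Section 4.4). By Proposition 1, divergence on small samples is enough to produce the fourth rate.

Two questions remain open. We have no structural description of the boundary between the linear and the almost linear case. We also do not know whether Theorem 2 holds when the distribution, as well as the classifier, must be computable.

## 4 Proofs

We regard a binary string $\sigma$ as a partial function on $\{0,\dots,|\sigma|-1\}$. A distribution is *finite* if it has finite support and rational weights. A *ball* is an open ball of distributions in total variation distance, with a finite center and a rational radius in $(0,1]$. Balls can be listed effectively, and membership of a finite distribution in a ball is decidable.

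We use the following fact throughout. When the input of a program is drawn from a finite distribution, the probability that it halts with a given output can be computably approximated from below.

### 4.1 Helpful lemmas

**Lemma 1.** *A distribution, or an infinite sequence of examples, is realizable if and only if it is labeled by a member of $\overline{\mathcal H}$.*

*Proof.* In both cases, realizability says that every finite subset of the support is labeled by a member of $\mathcal H$. The claim follows from the compactness of $\{0,1\}^{\mathbb N}$. ∎

The next lemma is a statistical version of the locking sequences of Blum and Blum (1975) and of the Projection Lemma of Kalociński and Steifer (2025).

**Lemma 2 (Locking Lemma).** *Let $g$ be a hypothesis and let $R$ be positive. Suppose that $\operatorname{err}_n(L,P)=O(R(n))$ for every $P$ labeled by $g$. Let $B$ be a ball whose center is labeled by $g$. Then there are a ball $B'\subseteq B$, with center labeled by $g$, and an integer $C\ge1$ such that*
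$$\operatorname{err}_n(L,P)\le CR(n)\quad\text{for all }n\ge1\text{ and all }P\in B'\text{ labeled by }g.$$

*Proof.* The distributions labeled by $g$ form a complete metric space in which the finite ones are dense. The map $P\mapsto\operatorname{err}_n(L,P)$ is $(n+1)$-Lipschitz. Hence the sets
$$F_C=\{P:\operatorname{err}_n(L,P)\le CR(n)\text{ for all }n\ge1\}$$
are closed. They cover the space, so by Baire's theorem one of them has an interior point in $B$. Take a sufficiently small ball around a nearby finite distribution labeled by $g$. ∎

### 4.2 Proof of Theorem 2

The no-free-lunch argument gives labelings on which a program fails at many points. The program may fail by never answering, however, and a computable construction cannot detect this. It can only detect wrong answers.

We obtain wrong answers from right ones. If the program answers correctly at a point that it has not seen, flipping the label of that point makes the same answer wrong. The right answers come from the program's own guarantee on auxiliary computable targets. Each flip yields one wrong answer, so we keep a whole cube of labelings in reserve in order to accumulate many.

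Fix a program $L$.

**Right and wrong answers.** Let $P$ be a finite distribution labeled by some string, and let $n\ge2$. A point is *light* if its probability under $P$ is exactly $1/n$. For a set $A$ of light points, $P^A$ denotes $P$ with the labels on $A$ flipped.

Let $x$ be a light point with label $y$. Draw $S\sim P^n$ conditioned on $x$ not appearing in $S$. We say that $L$ is *right at $x$ under $P$* if $L(S,x)$ halts with output $y$ with probability greater than $1/2$. It is *wrong at $x$ under $P$* if it halts with output $1-y$ with probability greater than $1/2$. These properties are c.e. and mutually exclusive. It is possible that neither holds.

**Lemma 3.**

1. *$L$ is right at $x$ under $P$ if and only if it is wrong at $x$ under $P^{\{x\}}$.*
2. *The number of light points at which $L$ is not right under $P$ is at most $8n\operatorname{err}_n(L,P)$.*

*Proof.* Conditioned on the absence of $x$, the sample has the same law under $P$ and $P^{\{x\}}$. This proves (1). Each light point at which $L$ is not right contributes at least $\frac1n(1-\frac1n)^n\frac12\ge\frac1{8n}$ to the error. This proves (2). ∎

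**Problems.** A *problem* is a tuple $\pi=(\sigma,B,c,d,j,t)$. Here $\sigma$ is a string, $B$ is a ball whose center is labeled by $\sigma$, and $c,d,j,t\in\mathbb N$ with $j\le2^d$. A *solution* of $\pi$ is a tuple $(P,n,W,D,E)$ satisfying the following conditions.

- **(S1)** $P$ is a finite distribution labeled by an extension of $\sigma$, and $n\ge2$. The sets $W,D,E$ are disjoint sets of light points outside the domain of $\sigma$, of sizes $c,d,t$. Moreover, $P^A\in B$ for every $A\subseteq W\cup D\cup E$.
- **(S2)** For every $A\subseteq D\cup E$, the program $L$ is wrong at every point of $W$ under $P^A$.
- **(S3)** For $1\le i\le j$, the program $L$ is right at every point of $E$ under $P^{D_i}$. Here $D_1,\dots,D_{2^d}$ are the subsets of $D$ in lexicographic order.

Thus $W$ holds the wrong answers obtained so far, $D$ indexes the reserve cube, and $E$ holds the candidates for the next flip. The solutions of a problem form a c.e. set, uniformly in the problem and in $L$.

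The *rank* of a problem is the pair $(c,j)$. Ranks are ordered lexicographically. We also use *roots*, which are pairs $(\sigma,B)$ with the center of $B$ labeled by $\sigma$. A root has rank above every problem. The ranks are well ordered.

**Construction.** To every problem or root $\pi$ we attach strings $\sigma=\sigma_0\subsetneq\sigma_1\subsetneq\cdots$ and subproblems $\pi_0,\pi_1,\dots$. Both lists may be finite. Each $\pi_s$ has string $\sigma_s$ and smaller rank than $\pi$.

*Case $c=j=0$.* There is only the string $\sigma_0$, and there are no subproblems.

*Case $c>0$, $j=0$.* There is only the string $\sigma_0$, and the only subproblem is
$$\pi_0=(\sigma,\,B,\,c-1,\,d+t,\,2^{d+t},\,1).$$

*Case $j>0$, or $\pi$ a root.* Fix a computable list $(B_s,u_s)_{s\in\mathbb N}$ in which every pair of a ball and a natural number occurs infinitely often. At step $s$, put $\widetilde B_s=B_s$ if the center of $B_s$ is labeled by $\sigma_s$, and $\widetilde B_s=B$ otherwise. Let
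$$\pi_s=\begin{cases}(\sigma_s,\widetilde B_s,c,d,j-1,t+u_s)&\text{if $\pi$ is a problem},\\(\sigma_s,\widetilde B_s,u_s,0,0,0)&\text{if $\pi$ is a root}.\end{cases}$$
Search for a solution $(P,n,W,D,E)$ of $\pi_s$. If there is none, the lists end here. Otherwise take the first solution found, and set
$$n_s=n,\qquad Q_s=\begin{cases}P^{D_j}&\text{if $\pi$ is a problem},\\P&\text{if $\pi$ is a root}.\end{cases}$$
Let $\sigma_{s+1}$ be the first proper extension of $\sigma_s$ that labels $Q_s$. It exists by (S1).

In all cases define, by recursion on rank,
$$\mathcal H_\pi=\{\sigma_s0^\infty:\sigma_s\text{ is defined}\}\ \cup\bigcup_{s:\ \pi_s\text{ is defined}}\mathcal H_{\pi_s}.$$
By dovetailing all the searches, we can enumerate $\mathcal H_\pi$ uniformly in $\pi$ and $L$. If all the $\sigma_s$ are defined, their union $g_\pi$ is a computable member of $\overline{\mathcal H_\pi}$.

**Lemma 4.** *Every member of $\overline{\mathcal H_\pi}$ is computable.*

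*Proof.* We use induction on rank. Write $\mathcal H_\pi$ as the union of the sets $\mathcal G_s=\{\sigma_s0^\infty\}\cup\mathcal H_{\pi_s}$, omitting the second term if there is no subproblem. Every member of $\mathcal G_s$ extends $\sigma_s$.

Consider a convergent sequence in $\mathcal H_\pi$. If infinitely many of its terms lie in one $\mathcal G_s$, the limit is computable by the induction hypothesis. Otherwise its terms extend longer and longer strings $\sigma_s$, and the limit is $g_\pi$. ∎

**Lemma 5.** *Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing and not bounded below by any computable order. If $L$ learns $\mathcal H_\pi$ with error $O(\psi(n)/n)$, then $\pi$ is not a root, and $\pi$ has a solution.*

*Proof.* We use induction on rank. Since $\mathcal H_{\pi_s}\subseteq\mathcal H_\pi$, every subproblem that is defined has a solution.

*Case $c=j=0$.* Let $B$ have center $P_0$ and radius $r$. Choose $n\ge2$ with $(d+t)/n<r$. Choose disjoint sets $D,E$ of sizes $d,t$ outside the domain of $\sigma$. Then $W=\emptyset$ and
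$$P=\Big(1-\frac{d+t}{n}\Big)P_0+\frac1n\sum_{x\in D\cup E}\delta_{(x,0)}$$
satisfy (S1). The other two conditions are vacuous.

*Case $c>0$, $j=0$.* Let $(P,n,W,D',\{x\})$ solve $\pi_0$, and let $A\subseteq D'$. By (S2), $L$ is wrong on all of $W$ under $P^{A\cup\{x\}}$. By (S3), it is right at $x$ under $P^A$. By Lemma 3(1), it is therefore wrong at $x$ under $P^{A\cup\{x\}}$. Split $D'$ into sets $D,E$ of sizes $d,t$. Then $(P^{\{x\}},n,W\cup\{x\},D,E)$ solves $\pi$.

*Case $j>0$, or $\pi$ a root.* Every search succeeds, so $g_\pi$ exists. By Lemma 1, every distribution labeled by $g_\pi$ is realizable. Lemma 2, applied to $g_\pi$ and $B$, gives a ball $B'\subseteq B$ and an integer $C$.

The center of $B'$ is labeled by $\sigma_s$ for all large $s$. For $u\in\mathbb N$, let $s(u)$ be the first such $s$ with $(B_s,u_s)=(B',u)$. The function $N(u)=n_{s(u)}$ is total and computable. We claim that
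$$8C\,\psi(N(u))<u\quad\text{for some }u.\tag{1}$$
Suppose not. Then
$$\phi(m)=\max\Big(\{1\}\cup\big\{\lfloor u/(8C)\rfloor:u\le m,\ N(u)\le m\big\}\Big)$$
is a computable order, and $\phi\le\psi$ because $\psi$ is nondecreasing. This contradicts the assumption on $\psi$.

Fix $u$ as in (1), put $s=s(u)$, and let $(P,n,W,D,E)$ be the solution found at step $s$. The distribution $Q_s$ lies in $B'$ and is labeled by $g_\pi$. Hence $\operatorname{err}_n(L,Q_s)\le C\psi(n)/n$. By Lemma 3(2) and (1), there are fewer than $u$ light points at which $L$ is not right under $Q_s$.

If $\pi$ were a root, then $L$ would be wrong under $Q_s=P$ at all $u$ points of $W$. So $\pi$ is a problem, $Q_s=P^{D_j}$ and $|E|=t+u$. Choose $E'\subseteq E$ of size $t$ such that $L$ is right on all of $E'$ under $P^{D_j}$.

The tuple $(P,n,W,D,E')$ solves $\pi$. Condition (S1) holds because $\sigma\subseteq\sigma_s$ and $B'\subseteq B$. Condition (S2), and condition (S3) for $i<j$, are inherited from $\pi_s$. Condition (S3) for $i=j$ holds by the choice of $E'$. ∎

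**The class $\mathcal H^*$.** Carry out the construction for the $e$-th program, starting from the root with string $0^e1$ and the ball of radius $1$ around $\delta_{(e,1)}$. Call the resulting class $\mathcal H_e$, and let $\mathcal H^*=\bigcup_e\mathcal H_e$. This class is $RER$.

All members of $\mathcal H_e$ extend $0^e1$, so
$$\overline{\mathcal H^*}=\{0^\infty\}\cup\bigcup_e\overline{\mathcal H_e}.$$
By Lemma 4, this closure contains only computable functions. Together with Lemma 1, this gives (2)⇒(1). Example 1 gives (3)⇒(2). If (3) fails, Lemma 5 shows that the $e$-th program does not learn $\mathcal H_e\subseteq\mathcal H^*$ with error $O(\psi(n)/n)$. This holds for every $e$, so (1) fails. ∎

### 4.3 Proof of Theorem 3

The implication (3)⇒(1) is immediate.

**(1)⇒(2).** Let $L$ learn $\mathcal H$ with error $o(1/n)$. The online program answers $0$ in round $1$. In round $t\ge2$ it sets $n=2^{t-2}$ and considers a random sample $S$ of $n$ independent past examples, where index $i<t$ is drawn with probability proportional to $2^{-i}$. It simulates $L(S,x_t)$ for all samples and coin tosses, until runs of total probability greater than $2/3$ have halted. It then outputs the label with the larger weight among these runs, breaking ties toward $0$.

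Fix a realizable sequence. By Lemma 1, $P=\sum_{t\ge1}2^{-t}\delta_{(x_t,y_t)}$ is realizable. Let $q_t$ be the probability that the simulated $L(S,x_t)$ does not halt with output $y_t$. Under $P$, all $n$ training indices are below $t$ with probability at least $1-n2^{1-t}=1/2$. Therefore
$$\operatorname{err}_n(L,P)\ge 2^{-t}\cdot\tfrac12\cdot q_t=\frac{q_t}{8n},$$
and so $q_t\to0$. Once $q_t<1/3$, the simulation ends. The wrong label has weight below $1/3$, so the output is $y_t$.

**(2)⇒(3).** Let $M$ learn $\mathcal H$ online. We cannot recognize the rounds in which $M$ diverges, so we combine its answers by a rule that uses only halting computations. The rule is close to the one used to make behaviorally correct learners independent of the order of their data (Carlucci et al., 2006).

Fix a computable list $T_0,T_1,\dots$ of all samples. Given $S$ of size $n$, let $F$ be the set of examples in $S$. Call $i\le n$ *eligible* if $T_i$ is a prefix of a member of $F^n$. Run $M(T,x)$ in parallel for all $T\in F^n$. Accept the label $b$ when an eligible $i$ is found such that:

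- **(a)** every $T\in F^n$ extending $T_i$ has produced $b$; and
- **(b)** for every eligible $i'<i$, some $T\in F^n$ extending $T_{i'}$ has produced $b$.

Output the first accepted label. If all runs halt and no label is accepted, output $0$.

Let $P$ be realizable, with support $G$. Call a sample over $G$ *locking* if every extension $T$ of it over $G$ satisfies $M(T,x)=y$ for all $(x,y)\in G$. Every sample over $G$ has a locking extension. Otherwise we could repeatedly extend it to some $T$ and append an example on which $M(T,\cdot)$ fails. This would produce a realizable sequence with infinitely many failures.

Fix a locking sample $T_a$. For each $i<a$ such that $T_i$ is a sample over $G$, fix a locking extension $T_i'$. These samples contain finitely many examples, each of positive probability. All of them appear in $S$ except with probability $e^{-\Omega(n)}$. Assume that they do, and that $n$ exceeds $a$ and the lengths of these samples.

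Let $(x,y)\in G$. The label $y$ is accepted with $i=a$. The label $1-y$ is never accepted: for $i<a$, condition (a) fails on the extensions of $T_i'$; for $i=a$, it fails on the extensions of $T_a$; and for $i>a$, condition (b) fails with $i'=a$. So the program is correct on all of $G$, which proves (3).

Finally, let $g\in\overline{\mathcal H}$ and let $G$ be its graph. A locking sample $T$ gives $g=M(T,\cdot)$, so $g$ is computable. ∎

### 4.4 Proof of Theorem 4

Replacing $\psi(n)$ by $\min\{\psi(n),\lceil\sqrt{n+1}\,\rceil\}$ in the construction of $U_\psi$ only improves its guarantee. For the implication (3)⇒(1) we take $\psi(n)=o(n)$, as is implicit in calling $\psi(n)/n$ a rate; that implication is then immediate.

**(1)⇒(2).** We apply the effective no-free-lunch argument of Agarwal et al. (2020) and Sterkenburg (2022) inside a locking ball. Let $g\in\overline{\mathcal H}$. Lemma 2 gives a ball with center $P_1$ and radius $2\rho$, and a constant $C$. Choose $n$ with $CR(n)<\rho/4$, and put $k=2n$.

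For a labeled $k$-tuple $(\mathbf x,\mathbf v)$, let $Q_{\mathbf x,\mathbf v}$ be uniform on its $k$ examples. Define
$$\Lambda=\big\{(\mathbf x,\mathbf v):\operatorname{err}_n\big(L,(1-\rho)P_1+\rho Q_{\mathbf x,\mathbf v}\big)<\rho/4\big\}.$$
This set is c.e., because the error can be approximated from above. It contains every $(\mathbf x,g(\mathbf x))$, because the corresponding mixture lies in the ball and is labeled by $g$.

Now fix $\mathbf x$ and choose $\mathbf v$ uniformly. With probability $\rho$, the test example is drawn from $Q_{\mathbf x,\mathbf v}$, say with index $i$. With conditional probability at least $1-n/k=1/2$, no training example is drawn from $Q_{\mathbf x,\mathbf v}$ with that index. In this event $v_i$ is independent of the input of $L$, and $L$ fails with probability at least $1/2$. So some $\mathbf v$ gives error at least $\rho/4$. Hence $\Lambda$ is a $k$-list.

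**(2)⇒(3).** We use the following result of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024).

> There is an absolute constant $C_0$ with the following property. Let $V$ have VC dimension at most $d$, where $d\ge1$, and let $f$ map each sample labeled by a member of $V$ to a member of $V$ that labels it. Let $S_1,S_2,S_3$ be independent samples of size $q$ from a distribution labeled by a member of $V$. Then the majority vote of $f(S_1),f(S_2),f(S_3)$ has expected error at most $C_0d/q$.

There is a uniformly c.e. sequence $(\Lambda_i)_{i\ge1}$ that contains every $k$-list for every $k$, in which $\Lambda_i$ is a $k_i$-list for a computable $k_i\le i$. To obtain it, enumerate all c.e. sets of labeled tuples, and discard any element that would give a tuple its last missing labeling.

On input $(S,x)$ with $|S|=n\ge6$, put $m=\lfloor\sqrt{\psi(n)}\rfloor$ and $q=\lfloor n/6\rfloor$. Let $X$ be the set consisting of $x$ and the points of $S$. Let $V$ be the set of functions $v:X\to\{0,1\}$ for which there is an $i\le m$ such that $(\mathbf x,v(\mathbf x))\in\Lambda_i$ for every increasing $k_i$-tuple $\mathbf x$ from $X$.

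The VC dimension of $V$ is less than $\sum_{i\le m}k_i\le m^2$. Indeed, any $\sum_{i\le m}k_i$ points can be split into blocks of sizes $k_i$, and block $i$ can be given a labeling missing from $\Lambda_i$. No member of $V$ realizes the combined labeling.

Enumerate $V$ in an order that depends only on $X$ and $m$. Let $f(T)$ be the first member that labels the sample $T$. A sequence $I$ of $3q$ indices of examples determines three samples of size $q$. Let $f_I$ be the majority vote of the three values of $f$. The program $U_\psi$ outputs the majority value of $f_I(x)$ over all $I\in\{1,\dots,n\}^{3q}$. On ties, and for $n<6$, it outputs $0$.

Let $P$ be labeled by $g\in\overline{\mathcal H}$, and let $\Lambda_i$ witness that $g$ is narrow. Once $m\ge i$, the restriction of $g$ to $X$ belongs to $V$, so every search halts.

Condition on the multiset of all $n+1$ examples, and number them $1,\dots,n+1$. This fixes $V$ and $f$. By exchangeability, we may regard the index $J$ of the test example as uniform. Let $I$ be uniform on $\{1,\dots,n+1\}^{3q}$ and independent of $J$. Any given index is absent from $I$ with probability at least $1-3q/(n+1)\ge1/2$. The program errs only if $f_I(x_J)\ne y_J$ for at least half of the sequences $I$ that avoid $J$. Its conditional error is therefore at most
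$$4\Pr_{I,J}\big[f_I(x_J)\ne y_J\big]\le\frac{4C_0m^2}{q}=O\Big(\frac{\psi(n)}n\Big).$$
The inequality is the cited result, applied to the uniform distribution on the $n+1$ examples. ∎

Suppose now that $L$ is deterministic and halts on all inputs. Then the sets $\Lambda$ in the first part of the proof are decidable, uniformly in $(P_1,\rho,n)$. Reserve a separate block of $2n$ points for each such triple, and give it a labeling missing from the corresponding $\Lambda$. Setting all other labels to $0$ defines a computable hypothesis for which that argument rules out every rate. This justifies the remark in Section 3.

### 4.5 Proof of Theorem 1

The four cases are mutually exclusive. Suppose that case 4 fails. By Theorem 4, error $O(\psi(n)/n)$ is achievable for every computable order $\psi$. If $O(1/n)$ is not achievable, case 3 holds. If $O(1/n)$ is achievable but $o(1/n)$ is not, case 2 holds. Otherwise Theorem 3 gives case 1.

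It remains to give the examples. Each is an $RER$ class with a countable closure. Such a class is universally online learnable: list its closure, and always follow the first hypothesis consistent with the past.

1. Any nonempty finite class of computable hypotheses falls in case 1.
2. The class of Example 2 is learned with error $O(1/n)$. Its closure has an uncomputable member, so by Theorem 3 it falls in case 2.
3. The class $\mathcal H^*$ falls in case 3 by Theorem 2.
4. Let $g$ be the binary expansion of Chaitin's (1975) number $\Omega$. It is Martin-Löf random, and it is the pointwise limit of a computable sequence of finitely supported hypotheses. Let $\mathcal H$ be the set of these hypotheses, so that $\overline{\mathcal H}=\mathcal H\cup\{g\}$. If a $k$-list witnessed that $g$ is narrow, the first $jk$ bits of $g$ would lie in a set of at most $(2^k-1)^j$ strings, c.e. uniformly in $j$. These sets have measure at most $(1-2^{-k})^j$, contradicting randomness. By Theorem 4, $\mathcal H$ falls in case 4. ∎

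### 4.6 Proof of Proposition 1

Every lower bound above applies in particular to programs that halt eventually. The program $U_\psi$ halts eventually on each class whose closure consists of narrow hypotheses, since all its searches end once $m\ge i$.

Both conversions in Section 4.3 preserve eventual halting. The first calls $L$ only on samples of size $2^{t-2}$, and ends whenever these calls halt almost surely. The second calls $M$ only on samples of size $n$, and ends whenever these calls halt. In both, the samples consist of examples from the input.

Finally, the examples for cases 1 and 2 have programs that halt on every realizable sample. The proof of Theorem 1 therefore applies unchanged. ∎

## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy (2024). Majority-of-three: the simplest optimal learner? *COLT*.
- S. Agarwal, N. Ananthakrishnan, S. Ben-David, T. Lechner and R. Urner (2020). On learnability with computable learners. *ALT*.
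- R. Beigel, M. Kummer and F. Stephan (1995). Quantifying the amount of verboseness. *Information and Computation* 118.
- L. Blum and M. Blum (1975). Toward a mathematical theory of inductive inference. *Information and Control* 28.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth (1987). Occam's razor. *Information Processing Letters* 24.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff (2021). A theory of universal learning. *STOC*.
- L. Carlucci, J. Case, S. Jain and F. Stephan (2006). Memory-limited U-shaped learning. *COLT*.
- J. Case and C. Smith (1983). Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science* 25.
- G. J. Chaitin (1975). A theory of program size formally identical to information theory. *Journal of the ACM* 22.
- V. Delle Rose, A. Kozachinskiy, C. Rojas and T. Steifer (2023). Find a witness or shatter: the landscape of computable PAC learning. *COLT*.
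- D. Kalociński and T. Steifer (2025). Computable universal online learning. arXiv preprint.
- P. Nakkiran (2021). Turing-universal learners with optimal scaling laws. arXiv:2111.05321.
- K. Podnieks (1974). Comparing various concepts of function prediction. *Theory of Algorithms and Programs* 1, Latvian State University.
- D. Soloveichik (2008). Statistical learning of arbitrary computable classifiers. arXiv preprint.
- T. F. Sterkenburg (2022). On characterizations of learnability with computable learners. *COLT*.
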